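# Sign-Free Edge Inference in Many Matrix-Variate Graphs: The Sharp Boundary and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous edge testing in $m$ matrix-variate Gaussian graphical models that share a graph of degree at most $d$ on $q$ nodes. The sign and strength of an edge may change arbitrarily between sample groups. Each group supplies $N$ temporally dependent observations per node. We determine the minimax detection boundary, up to constants, for every $m$ and every edge set. For a single edge and Euclidean separation, the parametric boundary $m^{1/4}/\sqrt N$ is attainable if and only if
$$N\gtrsim d^{3/2}\sqrt{\log q}+d^2\log^2 q/\sqrt m .$$
The established chi-based test requires $N\gg d^2(m+\log q)^2$. Additional graphs therefore relax the sample size requirement, and move the familiar sparsity limit from $\sqrt N$ to $N^{2/3}$. For separation in $\ell_r$, with $r$ even, the limit becomes $N^{r/(r+1)}$. We also give a polynomial-time test, and show that for many graphs its boundary has the best possible exponent under the planted clique conjecture. In this sense the $\sqrt N$ barrier is statistical for one graph and computational for many. The tests do not estimate the temporal covariances, and a multiplier bootstrap gives them asymptotically exact level.

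**Keywords:** Gaussian graphical model · Multiple graphs · Simultaneous testing · Minimax detection boundary · Planted clique

## 1 Introduction

Neural recordings are often collected over many sessions or subjects. It is plausible that these sample groups share a connectivity graph. It is less plausible that each connection keeps its sign and strength, or is active in every group. The basic inferential question is then whether an edge is absent from all groups, with no assumption on how it behaves when present. Every new group brings information about the edge, and also a new high-dimensional nuisance parameter. This paper determines the balance between the two.

For one graph the answer is known. With $N$ observations, $q$ nodes and degree $d$, a partial correlation can be estimated at the rate $N^{-1/2}+d\log q/N$ and no faster (Ren et al., 2015). Inference at the parametric rate thus needs $d\lesssim\sqrt N/\log q$. The same barrier appears in regression (Cai and Guo, 2017), where it can be passed with additional information on the design (Javanmard and Montanari, 2018). Chen and Liu (2019) extended edge tests to a matrix-variate graph.

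For several graphs, existing guarantees deteriorate as their number $m$ grows. Liu et al. (2024), whose model we adopt, sum debiased partial correlations over groups. Their test needs consistent or known signs, and their conditions imply $N\gg d^2m$. The closest work on the sign-free problem is Ren et al. (2019), for independent observations. Their chi-based test attains the parametric boundary $m^{1/4}/\sqrt N$ when $N\gg d^2(m+\log q)^2$. They prove minimality of the sample size only for a second test, which uses known signs. Related debiasing methods are developed by Mitra and Zhang (2016) and Bhowal et al. (2025). To our knowledge, neither the minimal sample size for sign-free testing nor the boundary below that sample size was known.

We obtain both. Let $\rho_{ij}\in\mathbb R^m$ collect the partial correlations of a pair across groups, and fix an even integer $r$. For an edge set $E$, put $\lambda=\log(2|E|)$. Theorems 2 and 3 show that the smallest detectable value of $\max_{(i,j)\in E}\|\rho_{ij}\|_r$ is of order $\varepsilon_{\rm par}+\varepsilon_{\rm sel}$, where
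$$
\varepsilon_{\rm par}=\frac{(m\lambda)^{1/(2r)}+\lambda^{1/2}}{\sqrt N},\qquad
\varepsilon_{\rm sel}=\frac{d^{1/2}(md\log q)^{1/(2r)}+d\log q}{N}. \tag{1}
$$
The first quantity is the parametric boundary. The second is the cost of not knowing the neighborhoods. For large $m$ it is negligible up to $d\approx N^{r/(r+1)}$. Theorem 4 justifies a bootstrap calibration. In polynomial time we achieve, up to logarithms, the larger cost
$$\varepsilon_{\rm poly}=d\,m^{1/(2r)}/N, \tag{2}$$
and Theorem 5 shows that a polynomial improvement would solve planted clique.

Several ingredients are borrowed. Adjusting for the neighbors of both endpoints is the double selection of Belloni et al. (2014). Challenging a candidate neighborhood with a second set of nodes is an idea of Misra et al. (2020). The parametric term is classical (Ingster and Suslina, 2003). The greedy analysis follows the pattern of Das and Kempe (2011), and the reduction follows Berthet and Rigollet (2013) and Ma and Wu (2015). The new elements are a selection criterion that controls how omitted neighbors concentrate within groups, and a prior showing that this control cannot be improved.

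**Notations.** For a vector, $|v|$ is the Euclidean norm and $\|v\|_r$ the $\ell_r$ norm. Powers of vectors are taken entrywise. For a random variable, $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. We write $[q]=\{1,\dots,q\}$ and $L=\log(mNq)$. For a covariance matrix, $\Sigma_{AB\cdot S}=\Sigma_{AB}-\Sigma_{AS}\Sigma_{SS}^{-1}\Sigma_{SB}$.

## 2 Matrix-variate Gaussian Graphical Model

Group $l\in[m]$ consists of $n$ trials. Each trial is a $p\times q$ matrix whose rows are time points and whose columns are nodes. Its vectorization is centered Gaussian with covariance $\Sigma^{(l)}\otimes\Gamma^{(l)}$, where $\Sigma^{(l)}$ is spatial and $\Gamma^{(l)}$ is temporal. All trials are independent, and $N=np$.

With $\Omega^{(l)}=(\Sigma^{(l)})^{-1}$, the partial correlations are
$$\rho^{(l)}_{ij}=-\Omega^{(l)}_{ij}\Big/\sqrt{\Omega^{(l)}_{ii}\Omega^{(l)}_{jj}},\qquad \rho_{ij}=(\rho_{ij}^{(l)})_{l\in[m]}.$$
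We call the edge $(i,j)$ *absent* if $\rho_{ij}=0$. The neighborhood of node $i$ is $S_i=\{j\ne i:\rho_{ij}\ne0\}$. For a nonempty set $E$ of pairs $i<j$, the hypothesis $H_{0,E}$ states that every edge in $E$ is absent.

Signal is measured by $\|\rho_{ij}\|_r$. The case $r=2$ is that of Ren et al. (2019). Larger $r$ gives more weight to edges that are active in only a few groups.

## 3 Simultaneous Inference Framework

We divide the trials of each group into $4r$ folds of $\lfloor n/(4r)\rfloor$ trials. Each fold is stacked into an $N'\times q$ matrix, with $N/(8r)\le N'\le N$. For $A\subseteq[q]\setminus\{i\}$, let
$$\beta_i^{(l)}(A)=(\Sigma^{(l)}_{AA})^{-1}\Sigma^{(l)}_{Ai},$$
and let $\hat\beta_i^{(l,a)}(A)$ be its ordinary least squares estimate from fold $a$. This estimate is exactly unbiased for every $A$ and every temporal covariance. Products across folds are therefore unbiased too, so no centering error accumulates over groups.

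> **Algorithm 1: Sign-free simultaneous testing**
>
> **Input:** data, degree bound $d$, edge set $E$, level $\alpha$.
>
> 1. On folds $1,\dots,2r$, select neighborhoods by (3), or by the greedy rule of Section 3.3.
> 2. On folds $2r+1,\dots,3r$, compute the statistics $\hat T_{ij}$ in (4).
> 3. Choose a threshold $\tau$, either as in Theorem 2 or by the bootstrap (5).
>
> **Output:** the declared edges $\{(i,j)\in E:\hat T_{ij}>\tau\}$. Reject $H_{0,E}$ if there is at least one.

### 3.1 Selection of Neighborhoods

Let $S,T\subseteq[q]\setminus\{i\}$ be disjoint sets of size at most $d$, possibly empty. Let $\hat\theta^{(l,a)}$ be the part of $\sqrt N\hat\beta_i^{(l,a)}(S\cup T)$ indexed by $T$. Define
$$
\hat V_i(S,T)=\sum_{l=1}^m\prod_{a=1}^r\big\langle\hat\theta^{(l,2a-1)},\hat\theta^{(l,2a)}\big\rangle,
\qquad
\hat S_i\in\arg\min_S\max_T\hat V_i(S,T). \tag{3}
$$
We call this the *exhaustive rule*, and set $\hat S_i^{(l)}=\hat S_i$ for all $l$.

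Each inner product estimates the signal that $T$ finds outside $S$ in one group. Taking the $r$-th power before summing penalizes a candidate whose omissions accumulate in the same groups. A pooled residual sum of squares does not have this property.

### 3.2 Simultaneous Test by Multiplier Bootstrap

For $(i,j)\in E$, put $A=(\hat S_i^{(l)}\cup\hat S_j^{(l)}\cup\{j\})\setminus\{i\}$. Let $\hat z_{ij}^{(l,a)}$ be the coordinate $j$ of $\sqrt N\hat\beta_i^{(l,a)}(A)$. The test statistic is
$$\hat T_{ij}=\sum_{l=1}^m\prod_{a=2r+1}^{3r}\hat z_{ij}^{(l,a)}. \tag{4}$$
To calibrate it, draw independent standard normal multipliers $\xi_1,\dots,\xi_m$ and form
$$
T^*_{ij}=\sum_{l=1}^m\xi_l\tilde Y^{(l)}_{ij},\qquad
\tilde Y_{ij}^{(l)}=\prod_{a=2r+1}^{3r}\frac{\hat z_{ij}^{(l,a)}-\hat z_{ij}^{(l,a+r)}}{\sqrt2}. \tag{5}
$$
The bootstrap threshold is the $(1-\alpha)$-quantile of $\max_ET_{ij}^*$ given the data. The differences remove the signal, so strong edges do not inflate the threshold.

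### 3.3 Selection in Polynomial Time

For the data $X$ of group $l$ and fold $a$, let $Q_S$ be the projection onto the orthogonal complement of the columns $X_S$. Put
$$g_k^{(l,a)}(S)=\sqrt N\,X_k^\top Q_SX_i/N'.$$
Given a set of groups $\mathcal G$, start from $S=\emptyset$ and repeat the following step $\lceil CL\rceil$ times, for a large constant $C$. Give each $k\notin S\cup\{i\}$ the score
$$\sum_{l\in\mathcal G}g_k^{(l,1)}(S)\,g_k^{(l,2)}(S),$$
and add to $S$ the $d$ nodes with the largest positive scores, or all nodes with positive scores if there are fewer.

The *greedy rule* takes $\hat S_i^{(l)}$ to be the union of the outputs for $\mathcal G=[m]$ and $\mathcal G=\{l\}$. Its running time is polynomial in $m,N,q$.

## 4 Theoretical Properties

Fix an even $r\ge2$, a level $\alpha\in(0,1/4)$ and a constant $\kappa>1$. Constants $c,C$, and those implied by $\lesssim$, depend only on these quantities unless stated otherwise.

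**Assumption 1.** The eigenvalues of every $\Sigma^{(l)}$ and $\Gamma^{(l)}$ lie in $[1/\kappa,\kappa]$.

**Assumption 2.** $\max_i|S_i|\le d$, where $2\le d<q$.

**Assumption 3.** $n\ge4r$ and $N\ge C_0d\log q$ for a sufficiently large constant $C_0$. When the greedy rule is used, $N\ge C_0dL^2$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2. The temporal covariances are unknown and may differ between groups. They need not be stationary or bandable. Assumption 3 is the usual scaling for sparse regression. For the exhaustive rule it places no restriction on $m$.

We write $\bar\varepsilon=\varepsilon_{\rm sel}$ for the exhaustive rule and $\bar\varepsilon=L^2\varepsilon_{\rm poly}$ for the greedy rule. All proofs are in Appendix A.

### 4.1 Non-asymptotic error bound for the selected neighborhoods

No minimum edge strength is assumed, so the neighborhoods cannot be recovered exactly. What matters for testing is the omitted signal
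$$e_i^{(l)}=\sum_{k\notin\hat S_i^{(l)}\cup\{i\}}\big(\Omega^{(l)}_{ik}/\Omega^{(l)}_{ii}\big)^2,\qquad e_i=(e_i^{(l)})_{l\in[m]}.$$

**Theorem 1.** *Under Assumptions 1–3, either rule satisfies $\max_i\|e_i\|_r\le C\bar\varepsilon$ with probability at least $1-\alpha/2$.*

### 4.2 The testable region boundary

**Theorem 2.** *Under Assumptions 1–3 there are constants $C_1,C_2$ with the following property. Run Algorithm 1 with $\tau=C_1N^{r/2}(\varepsilon_{\rm par}+\bar\varepsilon)^r$. With probability at least $1-\alpha$, it declares no absent edge, and it declares every $(i,j)\in E$ with*
$$\|\rho_{ij}\|_r\ge C_2(\varepsilon_{\rm par}+\bar\varepsilon).$$

The next result shows that the exhaustive rule is optimal, even if the temporal covariances are known.

**Theorem 3.** *Let $d\ge2$, $N\ge C_0d\log q$, and $q\ge d^\nu$ for some $\nu>2$. There is $c=c(r,\alpha,\kappa,\nu)>0$ such that, for every $m$ and $E$, any test of $H_{0,E}$ with level $\alpha$ over $\mathcal P$ has power at most $2\alpha$ at some model in $\mathcal P$ with*
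$$\max_{(i,j)\in E}\|\rho_{ij}\|_r\ge c(\varepsilon_{\rm par}+\varepsilon_{\rm sel}).$$

**Remark 1.** Take a single edge. By (1), the parametric boundary is attainable up to a constant if and only if
$$N\gtrsim d\,(d\log q)^{1/r}+\frac{d^2\log^2q}{m^{1/r}}. \tag{6}$$
At $m=1$ this is the condition of Ren et al. (2015). The right side decreases in $m$, and its first term dominates once $m\ge d^{r-1}\log^{2r-1}q$. For such $m$, and for edge sets with $\lambda\asymp\log q$, the corresponding condition is simply $d\lesssim N^{r/(r+1)}$.

The threshold in Theorem 2 involves $\kappa$. The bootstrap avoids it.

**Theorem 4.** *Suppose that $n\ge 4r$, $m\to\infty$, $\lambda=m^{o(1)}$ and $\bar\varepsilon=o(\lambda^{-1/r}\varepsilon_{\rm par})$. Suppose also that $d\log q=o(N)$, or $dL^2=o(N)$ for the greedy rule. With the bootstrap threshold, the following hold uniformly over $\mathcal P$.*

1. *The probability of declaring an absent edge is at most $\alpha+o(1)$. It tends to $\alpha$ under $H_{0,E}$.*
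2. *With probability at least $1-\alpha-o(1)$, every $(i,j)\in E$ with $\|\rho_{ij}\|_r\ge C\varepsilon_{\rm par}$ is declared.*

For a single edge and the exhaustive rule, the condition on $\bar\varepsilon$ is (6) with $\gg$ in place of $\gtrsim$.

### 4.3 A computational barrier

We use the planted clique conjecture in the following form. For every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the random graph $G(2m,1/2)$ from the same graph with a uniformly placed clique of size $\lfloor m^{1/2-\delta}\rfloor$, with the two error probabilities summing to at most $1/2$ for all large $m$. Algorithms may use real arithmetic and Gaussian samples. See Ma and Wu (2015) on discretization.

**Theorem 5.** *Assume the planted clique conjecture and fix $\delta\in(0,1/2)$. Let $n,p,q,d$ be polynomially bounded, efficiently computable functions of $m$, with*
$$d\to\infty,\qquad d\le m^{1/2-\delta},\qquad q\ge m+2,\qquad N\ge d\log q.$$
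*Then no polynomial-time test of $\rho_{12}=0$ has, for all large $m$, level $1/5$ over $\mathcal P$ and power at least $4/5$ at every model in $\mathcal P$ with $\|\rho_{12}\|_r\ge m^{-\delta}\varepsilon_{\rm poly}$.*

**Remark 2.** Let $d=N^\beta$ with $0<\beta<1$, let $m=N^\mu$, and let $q$ be a large power of $N$. Up to logarithms, the parametric boundary is attainable exactly when
$$\beta\le\min\Big\{\frac r{r+1},\ \frac12+\frac{\mu}{2r}\Big\}.$$
It is attainable in polynomial time when $\beta\le1/2$, for every $\mu$. If $\mu>2\beta$, Theorem 5 rules out polynomial time for all $\beta>1/2$.

The gap has a simple cause. Omitted neighbors do most harm when they are active in the same groups. Such a coincidence is visible once the whole set of neighbors has been guessed, even if no single neighbor is visible. Finding the set amounts to finding a hidden block of groups and nodes.

## 5 Conclusion

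We found the minimax boundary for sign-free edge testing in any number of matrix-variate graphs. Sharing a support is enough to make parametric-rate testing possible far beyond $d=\sqrt N$. Under the planted clique conjecture, efficient tests cannot realize this gain when the graphs are numerous.

Some questions remain. Sample splitting loses constant factors, and we have not studied finite-sample performance. The statistics require even $r$, and other norms may have different boundaries. The range $N<d\log q$ is not covered, nor is computational hardness for $m\le d^2$.

## A Proofs

Throughout, $x\ge2$ is an even integer. We often use Markov's inequality in the form $\mathbb P(|Y|>e\|Y\|_{L^x})\le e^{-x}$. The group index is dropped when only one group is involved.

### A.1 Preliminary Lemmas

The lemmas are proved in Appendix B.

**Lemma 1.** *Let $J$ be a finite subset of $\{1/2\}\cup[1,\infty)$. Let $Y_1,\dots,Y_m$ be independent and centered, with $\|Y_l\|_{L^s}\le\sum_{\gamma\in J}w_{\gamma,l}s^\gamma$ for $2\le s\le x$, where $w_{\gamma,l}\ge0$. Then*
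$$\Big\|\sum_lY_l\Big\|_{L^x}\le C(J)\sum_{\gamma\in J}\big(\sqrt x\,\|w_\gamma\|_2+x^\gamma\|w_\gamma\|_\infty\big).$$

Call $\hat\theta\in\mathbb R^D$ an *$x$-regular estimate* of $\theta$ if $\mathbb E\hat\theta=\theta$ and, for all $2\le s\le x$ and $u\in\mathbb R^D$,
$$\|\langle u,\hat\theta-\theta\rangle\|_{L^s}\le C\sqrt s\,|u|,\qquad \big\||\hat\theta-\theta|\big\|_{L^s}\le C\sqrt{D+s}.$$

**Lemma 2.** *Under Assumption 1, let $|A|,|S|,x\le cN$ for a small constant $c$.*

*(a) Every subvector of $\sqrt N\hat\beta_i^{(l,a)}(A)$ is an $x$-regular estimate of the same subvector of $\sqrt N\beta_i^{(l)}(A)$. Each coordinate has variance bounded below by a positive constant.*

*(b) Let $T$ be disjoint from $S\cup\{i\}$. Conditionally on $X_S$, the vector $(g_k^{(l,a)}(S))_{k\in T}$ is an $x$-regular estimate of $t\sqrt N\,\Sigma^{(l)}_{Ti\cdot S}$, where $t\in[1/(2\kappa),\kappa]$ is a function of $X_S$.*

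**Lemma 3.** *In each statement below, all estimates are $x$-regular and mutually independent, their dimension is at most $d$, and the bound holds with probability at least $1-e^{-x}$.*

*(a) Let $\hat\theta^{(l,1)},\dots,\hat\theta^{(l,2r)}$ estimate $\theta^{(l)}$, put $V=\sum_l|\theta^{(l)}|^{2r}$, and let $x\ge d$. Then*
$$\Big|\sum_l\prod_{a=1}^r\langle\hat\theta^{(l,2a-1)},\hat\theta^{(l,2a)}\rangle-V\Big|\le\frac V2+C\big(d^{r/2}\sqrt{mx}+x^r\big).$$

*(b) Let $\hat z^{(l,1)},\dots,\hat z^{(l,r)}$ estimate the scalar $z^{(l)}$. Then*
$$\Big|\sum_l\prod_{a=1}^r\hat z^{(l,a)}-\|z\|_r^r\Big|\le\frac{\|z\|_r^r}2+C\big(\sqrt{mx}+x^{r/2}\big).$$

*(c) Let $\hat\theta^{(l,a)}$ estimate $\theta^{(l,a)}$, with $|\theta^{(l,a)}|\le v_l$ for $a=1,2$. Then*
$$\Big|\sum_l\big(\langle\hat\theta^{(l,1)},\hat\theta^{(l,2)}\rangle-\langle\theta^{(l,1)},\theta^{(l,2)}\rangle\big)\Big|\le C\big(\sqrt x\,\|v\|_2+\sqrt{mdx}+x\big).$$

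### A.2 Proof of Theorem 1

*Exhaustive rule.* Let $V_i(S,T)=\mathbb E\hat V_i(S,T)$. There are at most $q^{2d+1}$ triples $(i,S,T)$. Take $x\asymp d\log q$ with $q^{2d+1}e^{-x}\le\alpha/2$. Assumption 3 allows this choice in Lemma 2(a). By Lemma 3(a), with probability at least $1-\alpha/2$, all triples satisfy
$$|\hat V_i(S,T)-V_i(S,T)|\le V_i(S,T)/2+\psi,\qquad\psi=C(N\varepsilon_{\rm sel})^r.$$

If $A\supseteq S_i$, then $\beta_i^{(l)}(A)=(-\Omega^{(l)}_{ik}/\Omega_{ii}^{(l)})_{k\in A}$. Hence $V_i(S_i,T)=0$ for every $T$, and
$$V_i(\hat S_i,S_i\setminus\hat S_i)=N^r\|e_i\|_r^r.$$
By the definition of $\hat S_i$,
$$\tfrac12N^r\|e_i\|_r^r-\psi\le\hat V_i(\hat S_i,S_i\setminus\hat S_i)\le\max_T\hat V_i(S_i,T)\le\psi.$$
This proves the claim.

*Greedy rule.* Fix $i$ and $\mathcal G$, and define
$$\Phi(S)=N\sum_{l\in\mathcal G}\big(\Sigma^{(l)}_{ii\cdot S}-1/\Omega^{(l)}_{ii}\big),\qquad U(S,T)=N\sum_{l\in\mathcal G}|\Sigma^{(l)}_{Ti\cdot S}|^2.$$
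We have $\Sigma_{ii\cdot S}-\Sigma_{ii\cdot S\cup T}=\Sigma_{iT\cdot S}\Sigma_{TT\cdot S}^{-1}\Sigma_{Ti\cdot S}$, and conditional covariance matrices have eigenvalues in $[1/\kappa,\kappa]$. Therefore
$$U(S,T)/\kappa\le\Phi(S)-\Phi(S\cup T)\le\kappa U(S,T). \tag{7}$$
Since $\Phi(S\cup S_i)=0$, it follows that $U(S,S_i\setminus S)\ge\Phi(S)/\kappa$.

Let $\hat U(S,T)$ be the sum of the scores of the nodes in $T$. For fixed $S,T$, condition on $X_S$ in both folds of all groups and apply Lemmas 2(b) and 3(c). The conditional mean of $\hat U$ lies in $[U/(4\kappa^2),\kappa^2U]$, and the deviation is at most $C(\sqrt{xU}+\sqrt{|\mathcal G|dx}+x)$.

Consider all $(i,\mathcal G,S,T)$ with $\mathcal G=[m]$ or a singleton, $|S|\lesssim dL$ and $|T|\le d$. The logarithm of their number is $O(dL^2)$. Taking $x\asymp dL^2$, with probability at least $1-\alpha/2$ they all satisfy
$$cU-\psi_{\mathcal G}\le\hat U\le CU+\psi_{\mathcal G},\qquad\psi_{\mathcal G}=C'dL^2\sqrt{|\mathcal G|}.$$
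Here $c$ and $C$ do not depend on the constant in the number of steps.

The set $\hat T$ added in one step maximizes $\hat U(S,\cdot)$ over sets of size at most $d$. Comparison with $S_i\setminus S$ gives $U(S,\hat T)\ge c\Phi(S)-C\psi_{\mathcal G}$. By (7),
$$\Phi(S\cup\hat T)\le(1-c)\Phi(S)+C\psi_{\mathcal G}.$$
As $\Phi(\emptyset)\le\kappa mN$, the output satisfies $\Phi(S)\lesssim\psi_{\mathcal G}$.

Put $R=[q]\setminus(S\cup\{i\})$ and $b=\Omega_{Ri}/\Omega_{ii}$. Then $\Sigma_{ii\cdot S}-1/\Omega_{ii}=b^\top\Sigma_{RR\cdot S}b\ge|b|^2/\kappa$. Enlarging a selected set can only decrease the omitted signal, so the two choices of $\mathcal G$ give
$$\|e_i\|_1\lesssim dL^2\sqrt m/N,\qquad\|e_i\|_\infty\lesssim dL^2/N.$$
Finally, $\|e_i\|_r\le\|e_i\|_1^{1/r}\|e_i\|_\infty^{1-1/r}\lesssim L^2\varepsilon_{\rm poly}$. ∎

### A.3 Proof of Theorem 2

Condition on folds $1,\dots,2r$ and work on the event of Theorem 1. Let $z_{ij}^{(l)}$ be the conditional mean of $\hat z_{ij}^{(l,a)}$ for $a>2r$.

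Fix a group. With $A$ as in Section 3.2, put $B=A\cup\{i\}$ and $R=[q]\setminus B$. The precision matrix of the nodes in $B$ is
$$\Theta=\Omega_{BB}-\Omega_{BR}\Omega_{RR}^{-1}\Omega_{RB},$$
and $z_{ij}^{(l)}=-\sqrt N\,\Theta_{ij}/\Theta_{ii}$. The set $R$ is disjoint from both selected neighborhoods, so
$$|\Theta_{ij}-\Omega_{ij}|\le\kappa|\Omega_{Ri}||\Omega_{Rj}|\le\kappa^3\big(e_i^{(l)}+e_j^{(l)}\big).$$
The diagonal entries of $\Theta$ and $\Omega$ lie in $[1/\kappa,\kappa]$. Taking $\ell_r$ norms over groups gives
$$c\|\rho_{ij}\|_r-C\bar\varepsilon\le\|z_{ij}\|_r/\sqrt N\le C\|\rho_{ij}\|_r+C\bar\varepsilon. \tag{8}$$

Apply Lemmas 2(a) and 3(b) with $x\asymp\lambda$ such that $|E|e^{-x}\le\alpha/2$. With conditional probability at least $1-\alpha/2$, all $(i,j)\in E$ satisfy
$$\big|\hat T_{ij}-\|z_{ij}\|_r^r\big|\le\tfrac12\|z_{ij}\|_r^r+CN^{r/2}\varepsilon_{\rm par}^r. \tag{9}$$
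For absent edges, (8) and (9) give $\hat T_{ij}\le\tau$ if $C_1$ is large. If $C_2$ is then chosen large enough, they give $\hat T_{ij}>\tau$ whenever $\|\rho_{ij}\|_r\ge C_2(\varepsilon_{\rm par}+\bar\varepsilon)$. ∎

### A.4 Proof of Theorem 3

Take $\Gamma^{(l)}=I$, so that each group has $N$ independent rows. Let $P_0$ be the null model with all $\Sigma^{(l)}=I$.

The boundary in (1) is a sum of four terms, and it suffices to treat each. For a given term, we construct a prior on $\mathcal P$ with two properties:

- Its mixture has $\chi^2$-divergence at most $\alpha^2$ from $P_0$.
- With prior probability at least $3/4$, the signal is at least a constant times that term.

A level-$\alpha$ test then has average power at most $3\alpha/2$. So it has power at most $2\alpha$ at some model with the required signal.

We use the identity $1+\chi^2=\mathbb E\langle\mathcal L,\mathcal L'\rangle$. Here $\mathcal L,\mathcal L'$ are the likelihood ratios of two independent draws from the prior, and the inner product is that of $L^2(P_0)$. Below, $t>0$ is a small constant, and $M$ is a large constant chosen after $t$.

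*The terms of $\varepsilon_{\rm par}$.* Draw $(i,j)$ uniformly from $E$. Let $\Sigma^{(l)}$ be the identity except for entries $\zeta_l/\sqrt N$ at $(i,j)$ and $(j,i)$. Then $\rho^{(l)}_{ij}=\zeta_l/\sqrt N$.

For covariances $I+\Delta$ and $I+\Delta'$, one group contributes the factor $\det(I-\Delta\Delta')^{-N/2}$ to the inner product. If the two edges differ, $\Delta\Delta'$ is nilpotent and this factor is $1$. Consequently
$$\chi^2=\frac1{|E|}\Big(\mathbb E\prod_l(1-\zeta_l\zeta_l'/N)^{-N}-1\Big).$$

First take $\zeta_1=\sqrt{t\lambda}$ and all other $\zeta_l=0$. The expectation is at most $e^{2t\lambda}$, and the signal is $\sqrt{t\lambda/N}$. If $m\le M\lambda$, this already has the order of $\varepsilon_{\rm par}$.

If $m>M\lambda$, let the $\zeta_l$ be independent, equal to $\pm1$ with probability $\pi/2$ each and $0$ otherwise, where $\pi^2=t\lambda/m$. The expectation is at most $(1+3\pi^2)^m\le e^{3t\lambda}$. For large $M$ we have $\pi m\ge16$, so by Chebyshev's inequality at least $\pi m/2$ groups are active with probability at least $3/4$. The signal is then at least a constant times $(m\lambda)^{1/(2r)}/\sqrt N$.

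In both cases $\chi^2\le((2|E|)^{3t}-1)/|E|\le6t$. The models lie in $\mathcal P$ when $C_0$ is large.

*The terms of $\varepsilon_{\rm sel}$.* Fix $(i,j)\in E$ and draw a uniform $(d-1)$-subset $S$ of the other nodes. In group $l$, let $X_i,X_j,Z_k$ be independent standard Gaussian vectors in $\mathbb R^N$, and set
$$W=(X_i+X_j)/\sqrt2,\qquad X_k=b\,\zeta_{lk}W+Z_k\quad(k\ne i,j). \tag{10}$$
Here $\zeta_{lk}\in\{\pm1\}$ if $k\in S$ and group $l$ is active, and $\zeta_{lk}=0$ otherwise.

The density shows that the only edges are $(i,j)$ and those joining $S$ to $i$ and $j$. So the degree is at most $d$. The eigenvalues of $\Sigma^{(l)}$ lie between $(1-b\sqrt d)^2$ and $(1+b\sqrt d)^2$. Both choices of $b$ below make $b^2d$ small when $C_0$ is large, so the models lie in $\mathcal P$. In an active group,
$$\Omega_{ij}=|S|b^2/2,\qquad\Omega_{ii}=\Omega_{jj}=1+|S|b^2/2,\qquad|\rho_{ij}^{(l)}|\ge|S|b^2/4. \tag{11}$$

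Conditioning on $W$ shows that group $l$ contributes to the inner product the factor
$$\mathbb E\exp(b^2|W|^2R_l)=(1-2b^2R_l)^{-N/2},\qquad R_l=\sum_k\zeta_{lk}\zeta'_{lk}.$$
Let $h=|S\cap S'|$ and $\omega=1-2/\nu$. The moment generating function of $h$ is bounded by its binomial counterpart (Hoeffding, 1963). Thus, for $0<u\le\omega$,
$$\mathbb Eq^{uh}\le\exp\Big(\frac{d^2(q^u-1)}{q-2}\Big)\le\exp\big(2q^{-\omega}(q^u-1)\big)\le e^{2u/\omega}. \tag{12}$$

First let only group $1$ be active, with all signs positive and $b^2=t\log q/N$. This is the single-graph obstruction of Ren et al. (2015). We get $1+\chi^2\le\mathbb Eq^{2th}$, which is close to $1$ by (12). By (11) the signal is of order $d\log q/N$. If $m\le Md\log q$, this already has the order of $\varepsilon_{\rm sel}$.

Now let $m>Md\log q$. Make each group active independently with probability $\pi$, and draw all signs independently, with
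$$b^2=\frac1{N\sqrt d},\qquad\pi^2=\frac{t\,d\log q}m.$$
Given $S,S'$, the variable $R_l$ is a sum $R$ of $h$ independent signs with probability $\pi^2$, and is zero otherwise. For $|y|\le1/2$, Taylor's theorem gives
$$(1-y)^{-N/2}\le1+Ny/2+CN^2y^2e^{N|y|}.$$
Take $y=2b^2R$, so that $Ny=2R/\sqrt d$. The sum $R$ is centered and sub-Gaussian with variance proxy $h\le d$. Hence
$$\mathbb E(1-2b^2R)^{-N/2}\le1+\frac Cd\,\mathbb E\big[R^2e^{2|R|/\sqrt d}\big]\le1+\frac{Ch}d.$$
It follows that
$$1+\chi^2\le\mathbb E(1+C\pi^2h/d)^m\le\mathbb Eq^{Cth},$$
which is close to $1$ by (12). As before, at least $\pi m/2$ groups are active with probability at least $3/4$. By (11), the signal is then at least
$$c(\pi m)^{1/r}\sqrt d/N\asymp d^{1/2}(md\log q)^{1/(2r)}/N.\qquad∎$$

### A.5 Proof of Theorem 4

We use three results of Chernozhukov, Chetverikov and Kato. Let $Y^{(1)},\dots,Y^{(m)}$ be independent centered vectors in $\mathbb R^K$. Let $G$ be the centered Gaussian vector with the covariance of $m^{-1/2}\sum_lY^{(l)}$, and suppose that its variances lie in $[c,C]$.

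- **Gaussian approximation** (2017, Proposition 2.1). Suppose that the coordinates have bounded fourth moments and $\mathbb E\|Y^{(l)}\|_\infty^4\le B^4$, with $B\ge1$. Then the probabilities of any rectangle under $G$ and under $m^{-1/2}\sum_lY^{(l)}$ differ by at most
$$C\big(B^2\log^7(Km)/m\big)^{1/6}+C\big(B^2\log^3(Km)/\sqrt m\big)^{1/3}.$$
- **Anti-concentration** (2017, Lemma A.1). The maximum of $G$ falls in an interval of length $u$ with probability at most $Cu\sqrt{\log(2K)}$.
- **Comparison** (2013, Lemma 3.1). Changing each covariance by at most $\Delta$ changes the distribution function of that maximum by at most $C\Delta^{1/3}(1\vee\log(K/\Delta))^{2/3}$.

Theorem 1 holds with any fixed failure probability, at the cost of a larger constant. We may therefore condition on the selection folds and assume (8). Define
$$Y_{ij}^{(l)}=\prod_{a=2r+1}^{3r}\big(\hat z_{ij}^{(l,a)}-z_{ij}^{(l)}\big).$$
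By Lemma 2(a), these variables are centered, have variances in $[c,C]$, and have $L^s$ norms at most $Cs^{r/2}$ for $s\le cN$. The Gaussian approximation thus applies with $B=C\lambda^{r/2}=m^{o(1)}$, and its error tends to zero.

Let $E_0$ be the set of absent edges in $E$. By (8) and the condition on $\bar\varepsilon$, we have $\|z_{ij}\|_r^r=o(\sqrt{m/\lambda})$ uniformly on $E_0$. The difference
$$\hat T_{ij}-\|z_{ij}\|_r^r-\sum_lY_{ij}^{(l)}$$
is a sum of independent centered variables. Their $L^s$ norms are at most $C\sum_{u=1}^{r-1}|z_{ij}^{(l)}|^us^{(r-u)/2}$. For $1\le u\le r-1$ and large $m$, Hölder's inequality gives, on $E_0$,
$$\|z_{ij}^u\|_2\le m^{(1/2-u/r)_+}\|z_{ij}\|_r^u\le m^{1/2-1/(2r)}.$$
Lemma 1 with $x\asymp\lambda$ now yields
$$\max_{E_0}\Big|\hat T_{ij}-\sum_lY_{ij}^{(l)}\Big|=o_P\big(\sqrt{m/\lambda}\big).$$
By anti-concentration, the Kolmogorov distance between $\max_{E_0}\hat T_{ij}/\sqrt m$ and $\max_{E_0}G_{ij}$ tends to zero.

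The remaining folds are independent and identically distributed within each group. Hence the vector $\tilde Y^{(l)}$ in (5) has exactly the covariance of $Y^{(l)}$. Products of two of its coordinates have $L^s$ norms at most $Cs^r$. By Lemma 1, the bootstrap covariance $m^{-1}\sum_l\tilde Y^{(l)}\tilde Y^{(l)\top}$ differs entrywise from that of $G$ by at most
$$O_P\big(\sqrt{\lambda/m}+\lambda^r/m\big).$$
By comparison, $\tau/\sqrt m$ lies between the $(1-\alpha-o(1))$- and $(1-\alpha+o(1))$-quantiles of $\max_EG_{ij}$ with probability tending to one. This proves the first claim.

These quantiles are $O(\sqrt\lambda)$, so $\tau\lesssim N^{r/2}\varepsilon_{\rm par}^r$ on the same event. The second claim follows from (8) and (9). ∎

### A.6 Proof of Theorem 5

Let $K=\lfloor m^{1/2-\delta}\rfloor$, so that $d\le K$. Given a graph on $2m$ vertices, identify the first $m$ vertices with the groups. Identify the next $q'=\lfloor dm/K\rfloor\le m$ vertices with the nodes $3,\dots,q'+2$. Let $B_{lk}\in\{0,1\}$ record adjacency between group $l$ and node $k$. We turn these bits into data from (10), with $(i,j)=(1,2)$ and $b=1/(\sqrt N\log m)$.

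In each group, draw standard Gaussian $X_1,X_2\in\mathbb R^N$ and form $W=(X_1+X_2)/\sqrt2$. Put $\theta=b|W|$ if $|W|\le2\sqrt N$, and $\theta=0$ otherwise. Thus $\theta\le2/\log m$.

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\theta,1)$ conditioned on the interval $|y|\le(\log m)/8$. On this interval $\varphi(y-\theta)/\varphi(y)\le e^{1/4}$, and the interval has probability at least $1-e^{-c\log^2m}$. So $f_1\le2\varphi$ for large $m$, and $f_0=2\varphi-f_1$ is a density. Both densities can be sampled by rejection from $\varphi$, with acceptance probability $1/2$.

For $3\le k\le q'+2$, draw $H_{lk}$ from $f_{B_{lk}}$ and set
$$X_k=H_{lk}\frac W{|W|}+\Big(I-\frac{WW^\top}{|W|^2}\Big)Z_k,$$
with a fresh standard Gaussian $Z_k$. Fill the remaining columns with standard Gaussians, and arrange the $N$ rows into $n$ trials. If the rejection sampler is stopped after $m$ attempts, this takes polynomial time and changes the law by $o(1)$.

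*No clique.* A fair bit makes $H_{lk}$ standard normal given $W$. The output therefore has law $P_0$.

*Planted clique.* Call a group active if it belongs to the clique, and let $S$ be the set of nodes that belong to it. The two counts are hypergeometric, with means $K/2$ and $(1+o(1))d/2$. By Chebyshev's inequality, with probability tending to one there are at least $K/3$ active groups and $d/4\le|S|\le d-1$.

Condition on such a clique. The bits equal $1$ for active $l$ and $k\in S$, and are independent and fair elsewhere. If $H_{lk}$ were exactly $\mathcal N(b|W|,1)$ on the planted block, the output would follow (10) with all signs positive. The total variation distance from that model is at most
$$m\,\mathbb P(\chi_N^2>4N)+m^2e^{-c\log^2m}=o(1),$$
because $N\ge d\log m$ and $d\to\infty$. Since $b^2d\to0$, the model lies in $\mathcal P$. By (11), for large $m$,
$$\|\rho_{12}\|_r\ge c\,\frac{K^{1/r}d}{N\log^2m}\ge m^{-\delta}\varepsilon_{\rm poly}.$$

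A test with the stated level and power would therefore detect the clique with error probabilities summing to at most $2/5+o(1)$. This contradicts the conjecture. ∎

## B Proof of the Lemmas

### B.1 Proof of Lemma 1

Let $\sigma_l$ be independent signs and $\eta_l$ independent standard exponential variables. Put $Y_l'=C\sum_\gamma w_{\gamma,l}\eta_l^\gamma$. Since $\|\eta_l^\gamma\|_{L^s}\ge cs^\gamma$, a large $C$ ensures $\|Y_l\|_{L^s}\le\|Y_l'\|_{L^s}$ for $2\le s\le x$.

The quantity $\mathbb E(\sum_l\sigma_lY_l)^x$ is a polynomial with nonnegative coefficients in the even moments of the $Y_l$ of order at most $x$. Together with symmetrization, this gives
$$\Big\|\sum_lY_l\Big\|_{L^x}\le2\Big\|\sum_l\sigma_lY'_l\Big\|_{L^x}\le C\sum_\gamma\Big\|\sum_lw_{\gamma,l}\sigma_l\eta_l^\gamma\Big\|_{L^x}.$$
For $\gamma=1/2$ the summands are sub-Gaussian, and the norm is at most $C\sqrt x\|w_\gamma\|_2$.

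For $\gamma\ge1$ they have log-convex tails. Hitczenko et al. (1997) show that independent symmetric variables $Z_l$ with such tails satisfy
$$\Big\|\sum_lZ_l\Big\|_{L^x}\le C\Big(\sum_l\mathbb E|Z_l|^x\Big)^{1/x}+C\sqrt x\Big(\sum_l\mathbb EZ_l^2\Big)^{1/2}.$$
Here the right side is at most $C(x^\gamma\|w_\gamma\|_x+\sqrt x\|w_\gamma\|_2)$. To finish, note that
$$\|w\|_x\le x^{2\gamma/x}\big(x^{-\gamma}\|w\|_2\big)^{2/x}\|w\|_\infty^{1-2/x}\le C\big(x^{-\gamma}\|w\|_2+\|w\|_\infty\big).\qquad∎$$

### B.2 Proof of Lemma 2

The row covariance $\Gamma$ of a fold is block diagonal, with eigenvalues in $[1/\kappa,\kappa]$.

(a) By the Kronecker structure, $X_i=X_A\beta_i(A)+\epsilon$, where $\epsilon\sim\mathcal N(0,\Sigma_{ii\cdot A}\Gamma)$ is independent of $X_A$. Given $X_A$, the least squares error is centered Gaussian. Its covariance lies between $\kappa^{-2}(X_A^\top X_A)^{-1}$ and $\kappa^2(X_A^\top X_A)^{-1}$.

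Write $X_A=\Gamma^{1/2}G\Sigma_{AA}^{1/2}$ with $G$ standard Gaussian. The conditional covariance is then at most $\kappa^4\sigma_{\min}(G)^{-2}I$. With $k=N'-|A|+1\ge N'/2$, Proposition A.3 of Halko et al. (2011) gives
$$\mathbb P\big(\sigma_{\min}(G)^{-1}\ge u\,e\sqrt{N'}/k\big)\le u^{-k},\qquad u\ge1.$$
(If $|A|=1$, first append an independent column.) Hence $\|\sigma_{\min}(G)^{-1}\|_{L^s}\lesssim N^{-1/2}$ for $s\le k/2$. Gaussian moment bounds, applied conditionally on $X_A$, give regularity. The variance bound follows from
$$\mathbb E(X_A^\top X_A)^{-1}\succeq(\mathbb EX_A^\top X_A)^{-1}\succeq(\kappa^2N')^{-1}I.$$

(b) Let $\epsilon$ be the population residual of $X_i$ on $X_S$. The population residual of $X_T$ on $X_S$ can be written as $\epsilon v^\top+F$. Here $v=\Sigma_{Ti\cdot S}/\Sigma_{ii\cdot S}$ satisfies $|v|\le\kappa^2$, and $\epsilon,F,X_S$ are independent. Thus
$$X_T^\top Q_SX_i=v\,\epsilon^\top Q_S\epsilon+F^\top Q_S\epsilon.$$
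Given $X_S$, the mean is $\operatorname{tr}(Q_S\Gamma)\,\Sigma_{Ti\cdot S}$, and $t=\operatorname{tr}(Q_S\Gamma)/N'$ lies in $[1/(2\kappa),\kappa]$.

By Bernstein's inequality, the centered quadratic form has $L^s$ norm at most $C(\sqrt{sN}+s)\lesssim\sqrt{sN}$. Given also $\epsilon$, the second term is centered Gaussian with covariance at most $\kappa^2|\epsilon|^2I$. Moreover $\||\epsilon|\|_{L^s}\lesssim\sqrt N$. Multiplying by $\sqrt N/N'$ proves the claim. ∎

### B.3 Proof of Lemma 3

Let $\hat\theta,\hat\theta'$ be independent regular estimates of vectors $\theta,\theta'$ of norm at most $v$. Expand the inner product, and condition on one error in the bilinear term. This gives
$$\big\|\langle\hat\theta,\hat\theta'\rangle-\langle\theta,\theta'\rangle\big\|_{L^s}\lesssim v\sqrt s+\sqrt{ds}+s. \tag{13}$$
Part (c) follows from (13) and Lemma 1.

Next let $A_1,\dots,A_r$ be independent, with common mean $\mu$ and $\|A_a-\mu\|_{L^s}\le y$. Expanding the product and using independence,
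$$\Big\|\prod_aA_a-\mu^r\Big\|_{L^s}\le(|\mu|+y)^r-|\mu|^r\le2^r\big(|\mu|^{r-1}y+y^r\big). \tag{14}$$

For (b), (14) bounds the $L^s$ norm of the $l$-th centered summand by $C(|z^{(l)}|^{r-1}\sqrt s+s^{r/2})$. Since $2(r-1)\ge r$, we have $\|z^{r-1}\|_2\le\|z\|_r^{r-1}$. By Lemma 1, the $L^x$ norm of the sum is at most
$$C\big(\sqrt x\,\|z\|_r^{r-1}+\sqrt{mx}+x^{r/2}\big).$$
The inequalities of Young and Markov give (b).

For (a), put $v_l=|\theta^{(l)}|$. By (13) and (14), the $L^s$ norm of the $l$-th centered summand is at most a constant times
$$\big(v_l^{2r-1}+\sqrt d\,v_l^{2r-2}\big)\sqrt s+v_l^{2r-2}s+\big(v_l^r+d^{r/2}\big)s^{r/2}+s^r.$$
For $u\ge r$ we have $\|v^u\|_\infty\le\|v^u\|_2\le V^{u/(2r)}$. This covers $u=2r-1$, $2r-2$ and $r$. Using Lemma 1 and $d\le x$, the $L^x$ norm of the sum is at most a constant times
$$x^{1/2}V^{1-1/(2r)}+xV^{1-1/r}+x^{r/2}V^{1/2}+d^{r/2}\sqrt{mx}+x^r.$$
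Each of the first three terms has the form $(x^r)^uV^{1-u}$ with $0<u<1$. By Young's inequality it is at most $\eta V+C(\eta)x^r$ for any $\eta>0$. Taking $\eta$ small and applying Markov's inequality proves (a). ∎
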